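# Non-ergodic Convergence of Adam for Non-convex Objectives: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liang, Liu and Xu (2023) showed that, on a smooth non-convex objective, the gradient at the last iterate of Adam tends to zero almost surely and in expectation. Their theorem allows both momentum parameters to vary non-monotonically. We give a self-contained proof of about one page, in three steps. First, two expansions of the objective at the same iterate relate consecutive decreases in function value. Second, a suitably weighted sum cancels the momentum exactly. Third, telescoping the cube of the gradient norm bounds the last iterate by the tail of a convergent series. The argument also gives their ergodic rates and their rate under the Polyak–Łojasiewicz (PL) condition, with no explicit dependence on the dimension.

**Keywords:** Adam, non-convex optimization, last iterate, almost sure convergence, summation by parts

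## 1 Introduction

We consider the problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x),\qquad f(\mathbf x)=\mathbb E_\xi[\ell(\mathbf x;\xi)],$$

where $f$ is smooth, possibly non-convex, and accessible through stochastic gradients. Adam (Kingma and Ba, 2015) moves along a running average of these gradients, rescaled in each coordinate by a running average of their squares. Reddi et al. (2018) showed that it can diverge, so any guarantee must restrict the hyperparameters.

Many guarantees are ergodic: they concern the best iterate or an average over iterates. A central difficulty in proving them is the momentum. Chen et al. (2019) treated it with an auxiliary sequence of iterates, and Défossez et al. (2022) expanded it into past gradients. For AMSGrad, Alacaoglu et al. (2020) obtained a simpler proof by solving the momentum recursion for the current gradient. These analyses take the momentum parameter $\beta_k$ constant or non-increasing.

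He et al. (2023, Theorem 11) proved non-ergodic convergence, that is, convergence of the gradient at the last iterate, for arbitrary $\beta_k\in[0,\beta]$ with $\beta<1$. This is the main theorem of their paper and the subject of ours. Their proof unrolls a recursion into sums of products and estimates the resulting double sums, using five lemmas. It then quotes a sixth lemma on real sequences to reach the last iterate. Statements of that kind are usually proved by contradiction, by following excursions of the gradient norm between two levels (Bertsekas and Tsitsiklis, 2000; Li and Milzarek, 2022). Jin et al. (2024) later allowed unbounded stochastic gradients through a much longer analysis. Their results are stated for constant $\beta_k$ and power-law schedules, so they do not contain this theorem. Table 1 compares the approaches.

| Analysis | $\beta_k$ | Treatment of momentum | Last iterate |
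|---|---|---|---|
| Chen et al. (2019) | non-increasing | auxiliary iterates | no |
| Alacaoglu et al. (2020) | constant or non-increasing | inverted recursion | no |
| Défossez et al. (2022) | constant | unrolling | no |
| He et al. (2023) | arbitrary in $[0,\beta]$ | unrolling and double sums | yes, by a quoted lemma |
| Jin et al. (2024) | constant | auxiliary iterates | yes, for power-law schedules |
| This paper | arbitrary in $[0,\beta]$ | one summation by parts | yes, by telescoping |

*Table 1: Proof techniques for Adam-type methods.*

Our contributions are the following.

- We prove the theorem of He et al. under its original hypotheses (Theorem 3). **The whole proof is Appendices A–C.** It has one lemma and uses no outside result beyond elementary probability and the quadratic upper bound for smooth functions.
- The same lemma yields their ergodic rates (Corollary 2) and their PL results (Theorem 5), without the factor $\sqrt d$.
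- A small change to the proof weakens the hypotheses on the hyperparameters (Corollary 4).

Several ingredients have precedents. Replacing $\mathbf v^k$ by $\mathbf v^{k-1}$ before conditioning is standard (see Zaheer et al., 2018), and we share this step with He et al. Our Lemma 6 is a counterpart, for function values, of their recursion for an inner product. Up to a factor $1-\beta_k$, our weights are finite-horizon versions of the learning rates with which Wang et al. (2024) approximate momentum SGD by plain SGD. The cube is a discrete form of the device behind Tao's (1997) alternative to Barbălat's lemma (see also Farkas and Wegner, 2016). What we add is the combination, which removes the unrolling, the double-sum estimates and the quoted lemma.

Section 2 fixes the setting. Sections 3 and 4 state the ergodic and non-ergodic results, and Section 5 concludes.

## 2 Preliminaries

This section records the notation, the assumptions and the algorithm.

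### 2.1 Notations

Products, quotients and roots of vectors act coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The stochastic gradient at $\mathbf x^k$ is $\mathbf g^k$. The $\sigma$-algebra $\mathcal F^k$ describes the past before $\mathbf g^k$ is drawn. We use only that $\mathbf x^k$ and $\mathbf v^{k-1}$ are $\mathcal F^k$-measurable, a property also used by He et al. In terms of the parameters introduced below, we write

$$b_k:=\|\nabla f(\mathbf x^k)\|,\qquad c:=\frac{1-\beta}{\sqrt{M^2+\epsilon}},\qquad A:=\frac{M^4}{2\epsilon^{3/2}},\qquad B:=\frac{LM^2}{\epsilon}.$$

### 2.2 Assumptions

The hypotheses are those of He et al. (2023).

**Assumption 1.** For some $M>0$ and every $k$, almost surely $\mathbb E[\mathbf g^k\mid\mathcal F^k]=\nabla f(\mathbf x^k)$ and $\|\mathbf g^k\|\le M$.

**Assumption 2.** The gradient $\nabla f$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$.

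**Assumption 3.** There are a non-increasing sequence $(\alpha_k)$ and constants $C_0,\tilde C_0>0$ with $C_0\alpha_k\le\eta_k\le\tilde C_0\alpha_k$ for all $k$.

With $\kappa:=\tilde C_0/C_0\ge1$, Assumption 3 gives $\eta_j\le\kappa\eta_k$ whenever $j\ge k$.

### 2.3 Adam Algorithm

**Algorithm 1 (Adam).** Fix $\mathbf x^1\in\mathbb R^d$, $\epsilon>0$, and deterministic sequences $\eta_k>0$, $0\le\beta_k\le\beta<1$ and $0<\theta_k<1$. Starting from $\mathbf m^0=\mathbf v^0=\mathbf 0$, compute for $k=1,2,\dots$

$$\begin{aligned}
\mathbf m^k&=\beta_k\mathbf m^{k-1}+(1-\beta_k)\mathbf g^k,\\
\mathbf v^k&=\theta_k\mathbf v^{k-1}+(1-\theta_k)(\mathbf g^k)^2,\\
\mathbf x^{k+1}&=\mathbf x^k-\eta_k\,\mathbf m^k/\sqrt{\mathbf v^k+\epsilon}.
\end{aligned}$$

All results below concern these iterates. The pseudo-code of He et al. lists $\epsilon\ge0$, but their constants and proofs divide by $\epsilon$. Appendix E shows that $\epsilon>0$ is indeed needed under Assumptions 1–3.

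## 3 Ergodic Convergence of Adam

We first state the estimate on which the main theorem rests, and then its ergodic consequences.

**Theorem 1.** Under Assumptions 1–3, for every $K\ge1$,

$$\sum_{k=1}^K\eta_k\,\mathbb E[b_k^2]\le S_K:=\frac{f(\mathbf x^1)-f^*}{c}+\frac{\kappa}{c(1-\beta)}\sum_{k=1}^K\Big(A\eta_k(1-\theta_k)+B\eta_k^2\Big).$$

*Proof.* See Appendix B.

The first term of $S_K$ equals the first constant of He et al. (2023, Theorem 4). The coefficients of $\sum\eta_k(1-\theta_k)$ and $\sum\eta_k^2$ are smaller than theirs by the factors $2\sqrt d$ and $2\kappa$, respectively.

**Corollary 2.** Let Assumptions 1–3 hold, and let $\tau$ be uniform on $\{1,\dots,K\}$ and independent of the iterates. Then

$$\min_{k\le K}\mathbb E[b_k^2]\le\frac{S_K}{\sum_{k=1}^K\eta_k},\qquad \mathbb E[b_\tau^2]\le\frac{\kappa S_K}{K\eta_K}.$$

If also $\sum_k\eta_k=\infty$ and $\sup_KS_K<\infty$, then $\min_{k\le K}b_k^2=o\big(1/\sum_{k=1}^K\eta_k\big)$ almost surely.

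*Proof.* See Appendix D.1.

These three statements contain Theorems 4, 7 and 9 of He et al.

## 4 Non-ergodic Convergence of Adam

We now turn to the last iterate, first for gradients and then for function values.

### 4.1 Gradient Sequences

**Theorem 3 (Main theorem; He et al., 2023, Theorem 11).** Let Assumptions 1–3 hold, and let

$$\sum_{k=1}^\infty\eta_k=\infty,\qquad\sum_{k=1}^\infty\eta_k^2<\infty,\qquad\sum_{k=1}^\infty\eta_k(1-\theta_k)<\infty.$$

Then $\|\nabla f(\mathbf x^k)\|\to0$ almost surely, and $\mathbb E\|\nabla f(\mathbf x^k)\|\to0$.

*Proof.* See Appendix C.

The proof establishes an explicit bound: almost surely, for every $n$,

$$\|\nabla f(\mathbf x^n)\|^3\le\frac{3LM}{\sqrt\epsilon}\sum_{k=n}^\infty\eta_k\|\nabla f(\mathbf x^k)\|^2. \tag{1}$$

It also applies to a wider range of hyperparameters.

**Corollary 4.** Let Assumptions 1 and 2 hold, with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. Either of the following conditions implies both conclusions of Theorem 3:

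1. Assumption 3 holds and $\sum_k\eta_k(1-\theta_k)^2<\infty$.
2. $\sum_k(1-\theta_k)^4<\infty$.

*Proof.* See Appendix D.2.

For $\eta_k=k^{-q}$ with $1/2<q\le1$ and $1-\theta_k$ of order $k^{-p}$, the first condition relaxes $p>1-q$ to $p>(1-q)/2$. The second imposes no monotonicity on the step sizes.

### 4.2 Function Values

**Theorem 5.** Let Assumptions 1 and 2 hold. Assume the PL condition: for some $\mu>0$, $\|\nabla f(\mathbf x)\|^2\ge2\mu(f(\mathbf x)-f^*)$ for all $\mathbf x$.

1. Under the hypotheses of Theorem 3, $f(\mathbf x^k)\to f^*$ almost surely and $\mathbb E f(\mathbf x^k)\to f^*$.
2. If $\eta_k=a/(k+1)$ with $a:=1/(c\mu)$, then for every $K\ge1$,

$$\mathbb E f(\mathbf x^{K+1})-f^*\le\Big(\frac12+\frac{\beta}{(1-\beta)^2}\Big)\frac{a^2B}{K+1}+\frac{aA}{(1-\beta)^2}\cdot\frac{\sum_{k=1}^Kk(1-\theta_k)}{K(K+1)}.$$

*Proof.* See Appendix D.3.

The first part is Theorem 12 of He et al. The second is the bound reached in the proof of their Theorem 13, with its last term divided by $2\sqrt d$. It is $O(1/K)$ when $1-\theta_k=O(1/k)$.

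## 5 Conclusion

Up to a small error, Adam's expected decrease per unit step size satisfies an inequality of the same form as its momentum recursion. A summation by parts turns this into a bound on $\sum_k\eta_k\mathbb E\|\nabla f(\mathbf x^k)\|^2$, and inequality (1) carries that bound to the last iterate. This proves the theorem of He et al. in full, with smaller constants in the accompanying rates.

## Appendix A. Technical Lemma

Put $\mathbf p^k:=1/\sqrt{\mathbf v^k+\epsilon}$ and $\mathbf u^k:=\mathbf p^k\mathbf m^k$, so that $\mathbf x^{k+1}=\mathbf x^k-\eta_k\mathbf u^k$. The bounds $\|\mathbf g^k\|\le M$ and $0\le(\mathbf g^k_i)^2\le M^2$ are preserved by averaging. Hence, almost surely,

$$b_k\le M,\qquad\|\mathbf m^k\|\le M,\qquad0\le\mathbf v_i^k\le M^2,\qquad\|\mathbf u^k\|\le M/\sqrt\epsilon. \tag{2}$$

In particular, each $\mathbf x^k$ is a bounded random vector, so we may define

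$$s_0:=0,\qquad s_k:=\frac{\mathbb E[f(\mathbf x^k)-f(\mathbf x^{k+1})]}{\eta_k}-\frac{B\eta_k}{2},\qquad e_k:=A(1-\theta_k)+B\eta_k.$$

**Lemma 6.** Under Assumptions 1 and 2, for every $k\ge1$,

$$c\,\mathbb E[b_k^2]\le s_k-\beta_ks_{k-1}+e_k. \tag{3}$$

*Proof.* Smoothness gives $f(\mathbf y)\le f(\mathbf x^k)+\langle\nabla f(\mathbf x^k),\mathbf y-\mathbf x^k\rangle+\frac L2\|\mathbf y-\mathbf x^k\|^2$. Take $\mathbf y=\mathbf x^{k+1}$ and then $\mathbf y=\mathbf x^{k-1}$. Since $L\|\mathbf u^j\|^2\le B$, we obtain

$$s_k\ge\mathbb E\langle\nabla f(\mathbf x^k),\mathbf u^k\rangle-B\eta_k,\qquad s_{k-1}\le\mathbb E\langle\nabla f(\mathbf x^k),\mathbf u^{k-1}\rangle,$$

where for $k=1$ the second inequality is just $0\le0$. The momentum update gives

$$\mathbf u^k-\beta_k\mathbf u^{k-1}=(1-\beta_k)\mathbf p^{k-1}\mathbf g^k+(\mathbf p^k-\mathbf p^{k-1})\mathbf m^k,$$

and therefore

$$s_k-\beta_ks_{k-1}+B\eta_k\ge(1-\beta_k)\,\mathbb E\langle\nabla f(\mathbf x^k),\mathbf p^{k-1}\mathbf g^k\rangle+\mathbb E\langle\nabla f(\mathbf x^k),(\mathbf p^k-\mathbf p^{k-1})\mathbf m^k\rangle.$$

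In the first term, conditioning on $\mathcal F^k$ replaces $\mathbf g^k$ by $\nabla f(\mathbf x^k)$. As $(1-\beta_k)\mathbf p_i^{k-1}\ge c$ by (2), this term is at least $c\,\mathbb E[b_k^2]$.

For the second term, $|\mathbf v_i^k-\mathbf v_i^{k-1}|=(1-\theta_k)|(\mathbf g_i^k)^2-\mathbf v_i^{k-1}|\le(1-\theta_k)M^2$, and $t\mapsto(t+\epsilon)^{-1/2}$ has Lipschitz constant $1/(2\epsilon^{3/2})$ on $[0,\infty)$. Thus

$$\big|\langle\nabla f(\mathbf x^k),(\mathbf p^k-\mathbf p^{k-1})\mathbf m^k\rangle\big|\le b_k\cdot\frac{(1-\theta_k)M^2}{2\epsilon^{3/2}}\cdot M\le A(1-\theta_k), \tag{4}$$

and (3) follows. ∎

## Appendix B. Proof of Theorem 1

Define weights backwards by $w_{K+1}:=0$ and $w_k:=\eta_k+\beta_{k+1}w_{k+1}$. For $k\le K$, Assumption 3 gives

$$\eta_k\le w_k\le\sum_{j=k}^K\beta^{j-k}\eta_j\le\frac{\kappa\eta_k}{1-\beta}. \tag{5}$$

Multiply (3) by $w_k$ and sum over $k\le K$. Since $s_0=0$ and the coefficient of $s_k$ is $w_k-\beta_{k+1}w_{k+1}=\eta_k$, we get

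$$c\sum_{k=1}^Kw_k\mathbb E[b_k^2]\le\sum_{k=1}^K\eta_ks_k+\sum_{k=1}^Kw_ke_k\le f(\mathbf x^1)-f^*+\sum_{k=1}^Kw_ke_k. \tag{6}$$

The last step telescopes $\eta_ks_k\le\mathbb E[f(\mathbf x^k)-f(\mathbf x^{k+1})]$. Now apply the lower bound in (5) on the left and the upper bound on the right. ∎

## Appendix C. Proof of Theorem 3

Let $R_n:=\sum_{k\ge n}\eta_kb_k^2$. Theorem 1 and monotone convergence give $\mathbb E[R_1]<\infty$. Almost surely, then, $R_1<\infty$, so $R_n\to0$. Because $\sum_k\eta_k=\infty$, also $\liminf_kb_k=0$.

By Assumption 2 and (2), $b_k-b_{k+1}\le L\|\mathbf x^{k+1}-\mathbf x^k\|\le LM\eta_k/\sqrt\epsilon$. Convexity of $t^3$ on $[0,\infty)$ now gives

$$b_k^3-b_{k+1}^3\le3b_k^2(b_k-b_{k+1})\le\frac{3LM}{\sqrt\epsilon}\,\eta_kb_k^2.$$

Summing, $b_n^3\le b_N^3+3LMR_n/\sqrt\epsilon$ for all $N>n$. Taking the lower limit in $N$ yields (1), so $b_n\to0$ almost surely. Since $b_n\le M$, bounded convergence gives $\mathbb E[b_n]\to0$. ∎

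## Appendix D. Proofs of the Remaining Results

The main theorem does not depend on this appendix or the next.

### D.1 Proof of Corollary 2

The first bound is immediate from Theorem 1. The second follows from Theorem 1 and $\eta_k\ge\eta_K/\kappa$ for $k\le K$.

For the last claim, $R_n\to0$ almost surely, as in Appendix C. For $K\ge n$ we have $(\min_{k\le K}b_k^2)\sum_{k=n}^K\eta_k\le R_n$. For fixed $n$, the ratio $\sum_{k=n}^K\eta_k/\sum_{k=1}^K\eta_k$ tends to $1$, so

$$\limsup_{K\to\infty}\Big(\min_{k\le K}b_k^2\Big)\sum_{k=1}^K\eta_k\le R_n.$$

Let $n\to\infty$. ∎

### D.2 Proof of Corollary 4

The middle expression in (4) satisfies

$$\frac AM(1-\theta_k)b_k\le\frac c2b_k^2+\frac{A^2}{2cM^2}(1-\theta_k)^2.$$

Hence (3) and (6) hold with $c$ replaced by $c/2$ and $e_k$ replaced by

$$e_k':=\frac{A^2}{2cM^2}(1-\theta_k)^2+B\eta_k.$$

Under the first condition, (5) bounds $\sum_{k\le K}w_ke_k'$ uniformly in $K$. Under the second, we use only the first two inequalities of (5), which do not need Assumption 3. Cauchy–Schwarz gives

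$$\sum_{k=1}^Kw_ke_k'\le\sum_{i\ge0}\beta^i\sum_{k\ge1}\eta_{k+i}e_k'\le\frac1{1-\beta}\Big(\sum_k\eta_k^2\Big)^{1/2}\Big(\sum_k(e_k')^2\Big)^{1/2}<\infty.$$

In both cases $\mathbb E[R_1]<\infty$, and the rest of Appendix C applies unchanged. ∎

### D.3 Proof of Theorem 5

The first part follows from Theorem 3 and $0\le f(\mathbf x^k)-f^*\le b_k^2/(2\mu)\le Mb_k/(2\mu)$.

For the second, put $\Delta_k:=\mathbb Ef(\mathbf x^k)-f^*$, so that $c\,\mathbb E[b_k^2]\ge2\Delta_k/a$. This time take $w_{K+1}:=0$ and $w_k:=k+\beta_{k+1}w_{k+1}$. For $k\le K$,

$$k\le w_k\le\sum_{i\ge0}(k+i)\beta^i\le\frac{k}{(1-\beta)^2}.$$

Multiplying (3) by $w_k$ and summing gives

$$\frac2a\sum_{k=1}^Kk\Delta_k\le\sum_{k=1}^Kks_k+\sum_{k=1}^Kw_ke_k.$$

Since $ks_k=k(k+1)(\Delta_k-\Delta_{k+1})/a-Bk\eta_k/2$, we have

$$\sum_{k=1}^Kks_k=\frac2a\sum_{k=1}^Kk\Delta_k-\frac{K(K+1)}a\Delta_{K+1}-\frac B2\sum_{k=1}^Kk\eta_k.$$

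The sums of $k\Delta_k$ cancel, leaving

$$\frac{K(K+1)}a\Delta_{K+1}\le A\sum_{k=1}^Kw_k(1-\theta_k)+B\sum_{k=1}^K\eta_k\Big(\frac k2+\beta_{k+1}w_{k+1}\Big).$$

In the first sum, use $w_k\le k/(1-\beta)^2$. Each term of the second sum is at most $a\big(\frac12+\frac\beta{(1-\beta)^2}\big)$. The stated bound follows. ∎

## Appendix E. The Case $\epsilon=0$

**Example 1.** Let $\epsilon=0$, $d=1$, $x^1=0$, $\beta_k=0$ and $\eta_k=1/k$. Take $f(x)=\frac2\pi\cos\frac{\pi x}2$, so that $|f'|$ is $0$ at even integers and $1$ at odd integers. We let the law of the noise depend on $k$, as Assumption 1 permits. Suppose that $x^n$ is even and $v^{n-1}<(3n)^{-2}$, which holds for $n=1$. Run the following cycle.

1. Let $g^n$ be a fair random sign, and choose $\theta_n\in(0,1)$ so that $v^n=(3n)^{-2}$. The step has length $3$, so $x^{n+1}$ is odd.
2. Let $g^{n+1}=f'(x^{n+1})=\pm1$, and choose $\theta_{n+1}\in(0,1)$ so that $v^{n+1}=(n+1)^{-2}$. The step has length $1$, so $x^{n+2}$ is even.
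3. Then let $g^k=0$ and $\theta_k=1-k^{-1/2}$. The iterate stays fixed while $v^k>0$ decays faster than any power of $k$. Begin a new cycle once the starting condition holds again.

The sequences $(v^k)$ and $(\theta_k)$ are deterministic. In steps 1 and 2 we have $1-\theta_k\le v^k\le k^{-2}$, so $\sum_k\eta_k(1-\theta_k)\le\sum_kk^{-3/2}<\infty$. Assumptions 1–3 and the three series conditions therefore hold. Yet $|f'(x^{n+1})|=1$ in every cycle, so both conclusions of Theorem 3 fail.
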